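# A Gap Theorem For The Bias Of Generative Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a generative model is fitted by maximum likelihood to data of which a fraction $\lambda$ is labelled, the limiting Kullback-Leibler divergence exceeds the best achievable by a factor of at most $1/\lambda$ (Fox-Roberts and Rosten, 2014). One might hope that a well chosen model obeys a milder law, such as $\lambda^{-1/2}$ or $\log(1/\lambda)$. We show that such laws are impossible for compact models whose conditional divergences are continuous and satisfy a relaxed triangle inequality. For a fixed feature distribution, the worst factor $\beta_Q(\lambda)$ over all labellings either stays bounded or satisfies

$$\limsup_{\lambda\to0}\lambda\beta_Q(\lambda)\ge\frac1{8\ln(2\Lambda_0)},$$

where $\Lambda_0$ is the constant of the triangle inequality at small scales. This lower bound is optimal, and we characterise which alternative occurs. Compact models with log-linear class posteriors and square integrable statistics have $\Lambda_0=1$. Without our conditions every rate $\lambda^{-a}$, $0<a<1$, is possible. Finally, for three univariate Gaussian classes with unrestricted parameters, the worst factor over all distributions is exactly $1/\lambda$ at every $\lambda$.

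**Keywords:** semi-supervised, generative model, misspecification, Kullback-Leibler, lower bounds

## 1. Introduction

A generative model offers a direct way to learn from unlabelled data. Given $N_L$ labelled pairs and $N_U$ further features, one maximises

$$\sum_{i=1}^{N_L}\log P(x_i,y_i|\theta)+\sum_{i=N_L+1}^{N_L+N_U}\log P(x_i|\theta). \tag{1}$$

If the model is wrong, the two sums may favour different parameters, and the estimate then remains biased however much data is collected.

Let $\lambda$ be the labelled fraction, $\theta_S^\star$ the large sample limit of this estimate, and $\theta^\star$ the best fit to the joint distribution. Writing $D(P(X,Y),\theta)$ for the KL divergence from the truth to the model, Fox-Roberts and Rosten (2014, Theorem 7) proved that

$$D(P(X,Y),\theta_S^\star)\le\frac1\lambda D(P(X,Y),\theta^\star). \tag{2}$$

This guarantee is weakest when labels are scarce. Its proof uses no property of the model, and its authors suggest (their Section 3.3) that smoothness, and the coupling between $P(X|\theta)$ and $P(Y|X,\theta)$, should often permit tighter bounds. This brings to mind a scale of models, along which the bias grows more slowly as the coupling becomes stronger.

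This paper shows that, under two conditions met by standard models on compact parameter sets, there is no such scale. Either the factor $1/\lambda$ can be replaced by a constant, or it is attained, up to an explicit numerical factor, at arbitrarily small $\lambda$. Which case holds depends only on the model and the distribution of the features. For log-linear class posteriors the numerical factor is at most $8\ln2\approx5.55$.

Like Equation (2), our results concern global optima in the large sample limit. They are worst-case statements, in which the labelling may be chosen to suit $\lambda$.

## 2. Previous Work

Castelli and Cover (1996) and Dillon et al. (2010) quantify the value of unlabelled samples when the model is correct. Ţifrea et al. (2023) give minimax lower bounds for a correctly specified mixture of two Gaussians. In these settings there is no asymptotic bias.

For incorrect models, Cozman et al. (2003) identify the limit of Equation (1) and exhibit cases in which unlabelled data harms classification. Corduneanu and Jaakkola (2002) follow the solution as the weight of the unlabelled data changes, and find critical points along the path. Yang and Priebe (2011) relate the degradation to the distance between the supervised and unsupervised limits. Mey and Loog (2019) survey the area.

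The closest work is that of Fox-Roberts and Rosten (2014). Besides Equation (2), they prove that the bias is monotone in $\lambda$, and give a reweighted likelihood which removes it. They do not give a matching lower bound, and we know of no earlier result restricting the rates at which the worst-case factor can grow. Optimal factors of a similar kind were found for projected linear equations by Mou et al. (2020).

### 2.1 Related Ideas In Analysis

The linear version of our problem is classical (Engl et al., 1996). The squared norm of the Tikhonov inverse $(A^*A+\lambda)^{-1}A^*$ is the supremum of $t/(t+\lambda)^2$ over the spectrum of $A^*A$. It is therefore either bounded or equal to $1/(4\lambda)$ along a sequence. In the same spirit, Hille (1950) showed that a semigroup with $\limsup_{t\to0}t\|AT(t)\|<1/e$ has a bounded generator. Our theorem is a statement of this type without linearity, convexity or differentiability.

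Two ingredients of its proof are standard. One is the variation of a proximal value function with its parameter (Ambrosio et al., 2005). The other is the derivation of an error bound from a contracting iteration (Ioffe, 2000). The new step is Lemma 4, which produces the contraction.

## 3. Bounds On The Worst-Case Bias

### 3.1 Notation And Conditions

The set of classes is finite. We fix the feature distribution $Q=P(X)$, and call any conditional distribution $r(y|x)$ a *labelling*. The labelling predicted by the model is $r_\theta=P(Y|X,\theta)$. The marginal, conditional and joint divergences are

$$G(\theta)=KL(Q\|P(X|\theta)),\qquad H_r(\theta)=E_Q\,KL\big(r(\cdot|X)\|r_\theta(\cdot|X)\big),\qquad D_r=G+H_r.$$

We abbreviate $H_{r_\theta}(\xi)$ to $H(\theta,\xi)$.

In the limit, maximising Equation (1) amounts to minimising

$$G+\lambda H_r=\lambda D_r+(1-\lambda)G$$

(Fox-Roberts and Rosten, 2014, Equation 8). We write $\theta_S^\star$ for a minimiser of this expression and $\theta^\star$ for a minimiser of $D_r$.

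The *bias factor* $\beta_Q(\lambda)$ is the least $C\ge1$ such that

$$D_r(\theta_S^\star)\le C\,D_r(\theta^\star)$$

for every labelling $r$ and every choice of $\theta_S^\star$. We put $\beta=\sup_Q\beta_Q$, so that Equation (2) reads $\beta(\lambda)\le1/\lambda$.

By Theorem 8 of Fox-Roberts and Rosten (2014), every minimiser at a smaller $\lambda$ is at least as bad as every minimiser at a larger one. Hence $\beta_Q$ is non-increasing, and our asymptotic lower bounds do not depend on how ties are broken.

**Condition 1** *The parameter set $\Theta$ is a compact metric space, $P(x|\theta)$ and $P(y|x,\theta)$ are continuous in $\theta$, and $H$ is finite and continuous on $\Theta\times\Theta$.*

By Fatou's lemma $G$ and $H_r$ are then lower semicontinuous, so all the minima we use are attained.

**Condition 2** *There is a $\Lambda\ge1$ such that, for all labellings $r$ and all $\theta,\xi\in\Theta$,*

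$$\sqrt{H_r(\xi)}\le\Lambda\left(\sqrt{H_r(\theta)}+\sqrt{H(\theta,\xi)}\right).$$

Nearby parameters often satisfy this with a better constant. For $0<\epsilon\le\infty$, let $\Lambda(\epsilon)$ be the least number in $[1,\Lambda]$ such that

$$\sqrt{H(\theta,\xi)}\le\Lambda(\epsilon)\left(\sqrt{H(\theta,\theta')}+\sqrt{H(\theta',\xi)}\right) \tag{3}$$

whenever both divergences on the right are at most $\epsilon$. We define $\Lambda_0=\lim_{\epsilon\to0}\Lambda(\epsilon)$.

Finally, let $\Theta_0=\{\theta:G(\theta)=0\}$ be the set of parameters which fit the features exactly. When it is not empty, put

$$\delta(\theta)=\min_{\xi\in\Theta_0}H(\theta,\xi),\qquad \kappa_Q=\sup_{0<G(\theta)<\infty}\frac{\delta(\theta)}{G(\theta)}.$$

Empty suprema are zero. Thus $\kappa_Q$ is finite when nearly fitting the features forces the predicted labelling to be proportionally close to that of some exact fit.

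### 3.2 When The Bias Factor Is Bounded

**Theorem 3** *Subject to the conditions in 3.1, $\beta_Q$ is bounded if $\Theta_0$ is empty. Otherwise*

$$\kappa_Q\le\lim_{\lambda\to0}\beta_Q(\lambda)\le\Lambda^2(1+\kappa_Q).$$

**Proof** Write $\Delta=D_r(\theta^\star)$, which we may assume finite. Comparison with $\theta^\star$ shows that $G(\theta_S^\star)\le\Delta$, and Condition 2 gives $H_r(\theta_S^\star)\le2\Lambda^2(\Delta+\max H)$. If $\Theta_0$ is empty then $\Delta\ge\min G>0$, which proves the first claim.

Otherwise choose $\xi\in\Theta_0$ attaining $\delta(\theta^\star)$. Then $\lambda D_r(\theta_S^\star)\le\lambda H_r(\xi)$. By Condition 2 and the Cauchy-Schwarz inequality, when $\kappa_Q$ is finite,

$$H_r(\xi)\le\Lambda^2\left(\sqrt{H_r(\theta^\star)}+\sqrt{\kappa_QG(\theta^\star)}\right)^2\le\Lambda^2(1+\kappa_Q)\Delta.$$

For the lower bound take $r=r_\theta$, so that $\Delta\le G(\theta)$. Since $G(\theta_S^\star)\le\lambda\max H$, every limit point of $\theta_S^\star$ as $\lambda\to0$ lies in $\Theta_0$. Hence $\liminf H(\theta,\theta_S^\star)\ge\delta(\theta)$. ■

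This tells us when the factor diverges, but not how quickly. We turn to that question next.

### 3.3 The Gap

Suppose that $\Theta_0$ is not empty. For $0<G(\theta)<\infty$ define

$$V_\theta(\lambda)=\min_\xi\{G(\xi)+\lambda H(\theta,\xi)\}.$$

This function is concave, and so continuous, for $\lambda>0$. It satisfies

$$V_\theta(\lambda)\le\min\{G(\theta),\ \lambda\delta(\theta)\}. \tag{4}$$

Let $b_Q(\lambda)$ be the supremum of $H(\theta,\xi)/G(\theta)$ over all such $\theta$ and all $\xi$ attaining $V_\theta(\lambda)$. Taking $r=r_\theta$ shows that $b_Q\le\beta_Q$. We bound $b_Q$ from below, so the damage we exhibit falls on the conditional divergence.

We shall argue from the hypothesis

$$\lambda b_Q(\lambda)\le c\qquad\text{for all }\lambda\le\lambda_0, \tag{5}$$

where $c>0$ and $\lambda_0\le1$. Put $v=\frac12+c$. Call a pair $(\theta,\lambda)$ *stalled* if

$$0<G(\theta)<\infty,\qquad \lambda\le\lambda_0,\qquad V_\theta(\lambda)\ge vG(\theta).$$

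By Equation (4), every stalled pair satisfies

$$G(\theta)/\lambda\le2\delta(\theta). \tag{6}$$

The next lemma shows that, when $c$ is small, one stalled pair produces another for which the left side is larger.

**Lemma 4** *Assume the conditions in 3.1 and Equation (5), and suppose that*

$$\rho=\frac{e^{1/(8c)}}{2\Lambda(\epsilon)}>1.$$

*If $(\theta,\lambda)$ is stalled and $2\rho^2\delta(\theta)\le\epsilon$, then there is a stalled pair $(\theta',\lambda')$ with $G(\theta')\le G(\theta)$ and $G(\theta')/\lambda'\ge\rho^2G(\theta)/\lambda$.*

**Proof** The assumption $\rho>1$ implies $c<1/(8\ln2)$. In particular $4c<1$, $v<0.69$ and $v^2<\frac12$.

Decreasing $\lambda$ increases $G(\theta)/\lambda$, so by continuity and Equation (4) we may assume that $V_\theta(\lambda)=vG(\theta)$.

For $\mu<\mu'\le\lambda_0$, evaluate the objective for $\mu'$ at a minimiser for $\mu$. Equation (5) gives

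$$V_\theta(\mu')-V_\theta(\mu)\le cG(\theta)(\mu'-\mu)/\mu.$$

Summing over increasingly fine partitions yields

$$V_\theta(u\lambda)\ge(v+c\ln u)\,G(\theta),\qquad 0<u\le1. \tag{7}$$

Let $\theta'$ attain $V_\theta(\lambda)$, and normalise by writing

$$S=G(\theta)/\lambda,\qquad h=H/S,\qquad g=G(\theta')/G(\theta).$$

Then $g+h(\theta,\theta')=v$, while $h(\theta,\theta')\le c$ by Equation (5). Consequently, for some $t\in[0,\frac12]$,

$$g=\tfrac12+2ct,\qquad h(\theta,\theta')=c(1-2t).$$

Set $\lambda'=g\lambda/\rho^2$. We have $\lambda'\le\lambda_0$ and $G(\theta')/\lambda'=\rho^2S$. It remains to prove that $(\theta',\lambda')$ is stalled. This means that every $\xi$, with $s=G(\xi)/G(\theta')$, satisfies

$$s+h(\theta',\xi)/\rho^2\ge v. \tag{8}$$

This is immediate if $s\ge v$. It is also immediate if $H(\theta',\xi)>\epsilon$, because $\rho^2S\le\epsilon$ by Equation (6). In the remaining case Equation (3) applies, since $H(\theta,\theta')\le cS\le\epsilon$. Write $s=\frac12-2c\sigma$, where $\sigma>-\frac12$. Equation (8) becomes

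$$\sqrt{h(\theta',\xi)/c}\ge\rho\sqrt{1+2\sigma}. \tag{9}$$

Put $x=G(\xi)/G(\theta)=sg$, so that $x\le v^2<\frac12$. Equation (7) with $u=\exp((x-\frac12)/c)$ gives $x+u\,h(\theta,\xi)\ge x+c$. Therefore

$$\begin{aligned}
\sqrt{h(\theta,\xi)/c}&\ge\exp\left(\frac{1/2-sg}{2c}\right)\\
&=2\Lambda(\epsilon)\rho\exp\left(\frac{\sigma-t}2+2c\sigma t\right)\\
&\ge\Lambda(\epsilon)\rho\,(2+\sigma-t+4c\sigma t).
\end{aligned}$$

Using Equation (3) and $\rho>1$,

$$\sqrt{h(\theta',\xi)/c}\ge\rho\left(2+\sigma-t+4c\sigma t-\sqrt{1-2t}\right).$$

Thus Equation (9) follows from

$$\sqrt{1-2t}+\sqrt{1+2\sigma}\le2+\sigma-t+4c\sigma t.$$

For $\sigma\ge0$ this holds because $\sqrt{1+2a}\le1+a$. For $\sigma<0$, apply $\sqrt{1-2a}\le1-a-a^2/2$ with $a=t$ and with $a=|\sigma|$, and note that $4c|\sigma|t\le(t^2+\sigma^2)/2$. ■

**Theorem 5** *Subject to the conditions in 3.1, either $\beta_Q$ is bounded or*

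$$\limsup_{\lambda\to0}\lambda\beta_Q(\lambda)\ge\limsup_{\lambda\to0}\lambda b_Q(\lambda)\ge\frac1{8\ln(2\Lambda_0)}. \tag{10}$$

*Moreover, there is a constant $C_\Lambda$, depending only on $\Lambda$, with the following property. If $\Theta_0$ is not empty, $\lambda_0\le1$ and $\kappa_Q>C_\Lambda/\lambda_0$, then*

$$\sup_{\lambda\le\lambda_0}\lambda b_Q(\lambda)\ge\frac1{8\ln(2\Lambda)}. \tag{11}$$

**Proof** By Theorem 3 we may assume that $\Theta_0$ is not empty. Suppose that Equation (10) fails. Then there are $c$, $\lambda_0$ and $\epsilon$ for which Equation (5) holds and $\rho>1$.

The function $\delta$ is continuous and vanishes on $\Theta_0$. By compactness there is a $g_0>0$ such that $G(\theta)\le g_0$ implies $2\rho^2\delta(\theta)\le\epsilon$.

No pair with $G(\theta)\le g_0$ is stalled. Otherwise Lemma 4 could be applied indefinitely, making $G(\theta)/\lambda$ arbitrarily large and contradicting Equation (6). Hence

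$$V_\theta(\lambda_0)<vG(\theta)\qquad\text{whenever }0<G(\theta)\le g_0.$$

Starting from such a $\theta_0=\theta$, let $\theta_{i+1}$ attain $V_{\theta_i}(\lambda_0)$, remaining at $\theta_i$ if $G(\theta_i)=0$. With $d=\sqrt H$ and $a=\sqrt{G(\theta)/\lambda_0}$,

$$G(\theta_i)\le v^iG(\theta),\qquad d(\theta_i,\theta_{i+1})\le v^{i/2}a.$$

Choose $n$ with $\Lambda\,(0.69)^{n/2}\le\frac12$. Applying Condition 2 within a block of $n$ steps gives

$$d(\theta_{jn},\theta_{(j+1)n})\le n\Lambda^nv^{jn/2}a.$$

Applying it across blocks gives, for every $J$,

$$d(\theta,\theta_{Jn})\le\sum_{j<J}\Lambda^{j+1}n\Lambda^nv^{jn/2}a\le2n\Lambda^{n+1}a.$$

The sequence $\theta_{Jn}$ has a limit point in $\Theta_0$. It follows that

$$\delta(\theta)\le C_\Lambda G(\theta)/\lambda_0,\qquad C_\Lambda=4n^2\Lambda^{2n+2}.$$

Where $G(\theta)>g_0$ we have $\delta(\theta)/G(\theta)\le\max H/g_0$. Thus $\kappa_Q$ is finite, and $\beta_Q$ is bounded by Theorem 3.

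If Equation (11) fails, the same argument applies with $\epsilon=\infty$ and no restriction on $G(\theta)$. It gives $\kappa_Q\le C_\Lambda/\lambda_0$. ■

### 3.4 Summary

Under the conditions in 3.1:

- The bias factor is unbounded exactly when the features can be fitted perfectly and $\kappa_Q=\infty$.
- An unbounded factor cannot be $o(1/\lambda)$, however mild the degeneracy which causes it.
- If $\kappa_Q$ is large but finite, the factor levels off at order $\kappa_Q$. Equation (2) is then attained, up to constants depending on $\Lambda$, at some $\lambda$ of order $1/\kappa_Q$.

## 4. Application To Generative Models

### 4.1 Log-Linear Posteriors

Gaussian and naive Bayes classifiers have posteriors of the form

$$r_\theta(y|x)\propto\exp(\eta(\theta)\cdot T(x,y)),$$

with $T$ finite dimensional.

**Theorem 6** *Suppose that the posteriors have this form, $\Theta$ is a compact metric space, $P(x|\theta)$ and $\eta(\theta)$ are continuous in $\theta$, and $E_Q\max_y|T(X,y)|^2<\infty$. Then Conditions 1 and 2 hold with $\Lambda_0=1$.*

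**Proof** Subtract $T(x,1)$ from $T(x,y)$, and project out the directions in which the result vanishes $Q$-almost surely for all $y$. The function

$$\psi(\eta)=E_Q\log\sum_ye^{\eta\cdot T(X,y)}$$

then has a continuous, positive definite Hessian, and $H$ is its Bregman divergence. Therefore $H$ is continuous, and compactness gives

$$H(\theta,\xi)\asymp|\eta(\theta)-\eta(\xi)|^2. \tag{12}$$

For three nearby values of $\eta$, each divergence equals a common quadratic form up to a factor $1+o(1)$, uniformly. This gives $\Lambda_0=1$.

For an arbitrary labelling,

$$H_r(\xi)=H_r(\theta)+H(\theta,\xi)+(\eta(\theta)-\eta(\xi))\cdot E_Q\sum_y(r-r_\theta)(y|X)\,T(X,y).$$

By the Pinsker and Cauchy-Schwarz inequalities and Equation (12), the last term is at most a constant times $\sqrt{H(\theta,\xi)H_r(\theta)}$. This proves Condition 2. ■

We can now examine the model used in the experiments of Fox-Roberts and Rosten (2014).

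**Theorem 7** *Model each of $k$ classes by an axis aligned Gaussian. Bound the priors below by a positive constant, and restrict the means and variances to compact intervals, the latter within $(0,\infty)$. Let $Q$ have finite fourth moments.*

1. *If $Q$ is not a marginal of the model, or is the marginal of a parameter with $k$ distinct Gaussians, then $\beta_Q$ is bounded.*
2. *If $Q$ is the marginal of a parameter in which two classes share a Gaussian, with mean interior to the allowed range, then $\limsup_{\lambda\to0}\lambda\beta_Q(\lambda)\ge1/(8\ln2)$.*

**Proof** Theorem 6 applies, and Theorem 3 deals with empty $\Theta_0$.

Nonzero polynomial multiples of distinct Gaussian densities are linearly independent, as is seen by restricting to a generic line and comparing growth. Hence every point of $\Theta_0$ uses only the Gaussians which appear in $Q$.

If there are $k$ of these, $\Theta_0$ is finite. The same independence shows that the derivative of $\theta\mapsto P(X|\theta)\in L^1$ is injective at each of its points. Pinsker's inequality and compactness give $G(\theta)\ge c\,\mathrm{dist}(\theta,\Theta_0)^2$, while $\delta(\theta)\le C\,\mathrm{dist}(\theta,\Theta_0)^2$ by Equation (12). So $\kappa_Q$ is finite.

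Now let classes 1 and 2, with priors $w_1$ and $w_2$, share a density $f$. We use a standard splitting perturbation (compare Chen, 1995), moving the first coordinates of their means by $\epsilon/w_1$ and $-\epsilon/w_2$. The first order changes in the marginal cancel. The new marginal differs from $Q$ by at most $C\epsilon^2f(x)e^{C|x|}$, and is at least $cf(x)e^{-C|x|}$. Bounding the KL divergence by the $\chi^2$ divergence gives $G=O(\epsilon^4)$.

The coefficient of $x_1$ in the log odds of these two classes is a nonzero multiple of $\epsilon$. On $\Theta_0$ that coefficient takes only finitely many values, so $\delta\ge c\epsilon^2$ for small $\epsilon$. Hence $\kappa_Q=\infty$, and Theorems 3 and 5 complete the proof. ■

### 4.2 Bounds Over All Distributions

Equation (2) holds for every $Q$ at once. The gap also persists in this uniform sense, for models which need be neither smooth nor finite dimensional.

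**Theorem 8** *Let $\Theta$ be a compact metric space, and let the marginal and conditional densities be positive and continuous in $\theta$. Suppose that $P(x,y|\theta)\le B\,P(x,y|\xi)$ for all $x,y,\theta,\xi$. Let $\bar\kappa$ be the supremum of $\kappa_Q$ over the marginals of the model. If $\bar\kappa$ is finite then $\beta$ is bounded. Otherwise*

$$\limsup_{\lambda\to0}\lambda\beta(\lambda)\ge\frac1{4\ln(8+8\ln B)}.$$

**Proof** We use comparisons of a familiar kind (see Yang and Barron, 1999). Write $\mathsf h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, which is at most $KL(p\|q)$.

Suppose that $f=\ln(q'/q)$ satisfies $|f|\le L$. Then $KL(q'\|q)\le C_L\mathsf h^2(q',q)$. Also $E_{q'}f^2\le(2+L)KL(q'\|q)$, because $f-1+e^{-f}\ge f^2/(2+|f|)$. For any $p$,

$$\begin{aligned}
KL(p\|q)&=KL(p\|q')+KL(q'\|q)+\int(p-q')f,\\
\int(p-q')f&\le L\,\mathsf h^2(p,q')+2\,\mathsf h(p,q')\sqrt{E_{q'}f^2}.
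\end{aligned}$$

Together these imply

$$\sqrt{KL(p\|q)}\le\sqrt{(2+L)KL(p\|q')}+\sqrt{KL(q'\|q)}. \tag{13}$$

The conditional likelihood ratios of the model are at most $B^2$. Thus Condition 2 holds for every $Q$ with $\Lambda=\sqrt{2+2\ln B}$, and Condition 1 holds by dominated convergence. If $\bar\kappa=\infty$, Equation (11) applies to some marginal of the model for every $\lambda_0$, and gives the stated bound.

Suppose instead that $\bar\kappa$ is finite. Take any $Q$ and $r$ with $\Delta=D_r(\theta^\star)<\infty$. Let $Q'$ be a marginal of the model minimising $G$, and put $Q^\star=P(X|\theta^\star)$. Then $\mathsf h^2(Q',Q^\star)\le4\Delta$, so $KL(Q'\|Q^\star)\le C\Delta$, where $C$ denotes constants depending only on $B$.

By the definition of $\kappa_{Q'}$, some $\xi$ with marginal $Q'$ satisfies

$$E_{Q'}KL(r_{\theta^\star}\|r_\xi)\le C\bar\kappa\Delta.$$

Apply the triangle inequality for $\mathsf h$ through the distribution with marginal $Q'$ and labelling $r_{\theta^\star}$. This bounds the joint divergence between $\theta^\star$ and $\xi$ by $C(1+\bar\kappa)\Delta$. Equation (13) then gives $D_r(\xi)\le C(1+\bar\kappa)\Delta$. Since $\xi$ minimises $G$, we have $D_r(\theta_S^\star)\le D_r(\xi)$. ■

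So far the lower bounds hold along a sequence of labelled fractions. For the usual discrete models they hold at every sufficiently small fraction.

**Corollary 9** *Let the feature space be finite, $\Theta$ compact and semialgebraic, and the probabilities $P(x,y|\theta)$ positive, continuous and semialgebraic. For each $Q$, either $\beta_Q$ is bounded or*

$$\liminf_{\lambda\to0}\lambda\beta_Q(\lambda)\ge\frac1{8\ln2}.$$

*Likewise, either $\beta$ is bounded or $\liminf_{\lambda\to0}\lambda\beta(\lambda)>0$.*

**Proof** Theorem 6 applies with indicator statistics, and Theorem 8 applies by compactness. The lower bounds of Theorems 5 and 8 were proved for $\lambda b_Q(\lambda)$ and for its supremum over the marginals of the model.

These functions lie in $[0,1]$, and are first order definable in the real field with exponentiation. That structure is o-minimal (Wilkie, 1996), and a bounded definable function in an o-minimal structure has one-sided limits (van den Dries, 1998, Chapter 3). Their upper and lower limits at zero therefore agree. ■

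This covers naive Bayes and other discrete Bayesian networks whose parameters are bounded away from zero.

## 5. Demonstration Of Tightness

Throughout, $kl(p\|q)$ denotes the divergence between two Bernoulli distributions.

### 5.1 The Constant In The Gap

Although the number $8\ln(2\Lambda_0)$ arose from a particular choice of step in Lemma 4, it is the right one.

**Theorem 10** *For every $\Lambda_*\ge1$ and $\zeta>0$ there are a two class model and a distribution $Q$, satisfying Conditions 1 and 2 with $\Lambda_0\le\Lambda_*$, such that $\beta_Q$ is unbounded and*

$$\limsup_{\lambda\to0}\lambda\beta_Q(\lambda)\le\frac1{8\ln(2\Lambda_*)}+\zeta.$$

**Proof** *The model.* Choose $\frac52\le K<4\ln(2\Lambda_*)$ and $0<\gamma<\ln2$. Choose an integer $W\ge1$ so large that

$$\tfrac12\exp(K/4+Ke^{-\gamma W})\le\Lambda_*. \tag{14}$$

Constants below may depend on $K$, $\gamma$ and $W$.

Let $\Theta=\{1,2,\ldots\}\cup\{\infty\}$, with $g_j=e^{-\gamma j}$ and $g_\infty=2^{-\infty}=0$. For $i\ne j$ put

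$$x_{ij}=\begin{cases}e^{-\gamma|i-j|},&|i-j|\le W,\\0,&\text{otherwise},\end{cases}\qquad d_{ij}=e^{-Kx_{ij}},\qquad A_{ij}=d_{ij}^2/i,$$

with $A_{jj}=A_{\infty j}=0$.

The features are non-negative integers, and $Q(i)=2^{-i}$ for $i\ge1$. Under parameter $j$, feature $i\ge1$ has probability $e^{-g_j}2^{-i}$ and

$$r_j(1|i)=\tfrac12\exp(-2^{i+1}A_{ij}).$$

The remaining mass is placed on feature 0, with a uniform label. Thus $G(j)=g_j$.

*Its divergences.* For any labelling put $t_i=2r(1|i)\in[0,2]$ and $t_\infty=0$. Feature $i$ contributes to $H_r(j)$ a non-negative amount within $2^{-i}$ of $t_iA_{ij}$.

The parameters $j$ and $l$ give the same labelling except at features within $W$ of one of them. Also $A_{il}\le e^{2K}A_{ij}$ for $i\ne j$. Summing the contributions gives

$$|H_r(l)-t_jA_{jl}|\le C\left(H_r(j)+2^{-j}+2^{-l}\right). \tag{15}$$

For $r=r_j$ we can be more precise. As $\min(j,l)\to\infty$ with $j\ne l$, feature $j$ contributes $(1+o(1))A_{jl}$ and feature $l$ contributes $(1+o(1))2^{-l}\ln2$. At every other relevant feature $i$, both probabilities lie between $\frac12\exp(-2^{i+1})$ and $\exp(-c2^i/i)$, so the contribution is $o(2^{-i})$. Hence

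$$H(j,l)=(1+o(1))\left(A_{jl}+2^{-l}\ln2\right). \tag{16}$$

Replacing a large index $j$ by $\infty$ changes at most $2W+1$ contributions, each of size $O(1/j)$. So $H$ is continuous and Condition 1 holds.

In particular, $H(j,l)$ is bounded away from zero when $j\ne l$ and $\min(j,l)$ is bounded. Together with Equation (16), this gives

$$A_{jl}+2^{-j}+2^{-l}\le CH(j,l)\qquad(j\ne l).$$

Condition 2 now follows from Equation (15). Since $H(j,\infty)/g_j\to\infty$, Theorem 3 shows that $\beta_Q$ is unbounded.

*The local constant.* We first claim that, for $x,z\in[0,1]$,

$$e^{-Kxz}\le\tfrac12e^{K/4}\left(e^{-Kx}+e^{-Kz}\right). \tag{17}$$

The Cauchy-Schwarz inequality gives $\sqrt{x(1-z)}+\sqrt{z(1-x)}\le1$. So for some $|u|\le\frac12$,

$$e^{-Kx(1-z)}+e^{-Kz(1-x)}\ge2e^{-K/4}e^{-Ku^2}\cosh(Ku).$$

The ratio $\ln\cosh(Ku)/u^2$ decreases with $|u|$. At $|u|=\frac12$ it equals $4\ln\cosh(K/2)$, which is at least $K$ for $K\ge\frac52$. This proves the claim.

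Take distinct $i,j,l$. If $j$ lies between $i$ and $l$, then $x_{il}\ge x_{ij}x_{jl}-e^{-\gamma W}$, and Equations (14) and (17) give

$$d_{il}\le\Lambda_*(d_{ij}+d_{jl}).$$

If it does not, the same holds because $d_{il}\le\max(d_{ij},d_{jl})$.

When $H(i,j)$ and $H(j,l)$ tend to zero, all three indices tend to infinity. If $|i-j|\le W$ then $j/i\to1$, and otherwise $A_{il}\le A_{ij}$. In either case

$$\sqrt{A_{il}}\le(\Lambda_*+o(1))\left(\sqrt{A_{ij}}+\sqrt{A_{jl}}\right).$$

Equation (16) and the inequality $\sqrt{(a+b)^2+p}\le a+\sqrt{b^2+p}$ now give $\Lambda_0\le\Lambda_*$.

*The bias factor.* Fix a labelling. Write $j=\theta^\star$, $l=\theta_S^\star$ and $\Delta=D_r(j)<\infty$, and note that $g_j,g_l\le\Delta$. Since $2^{-m}\le g_m$, Equation (15) gives

$$H_r(m)=t_jA_{jm}+O(\Delta)\qquad\text{whenever }g_m\le\Delta.$$

With $U=\lambda t_jA_{jl}$, we therefore have $\lambda D_r(l)=U+O(\lambda\Delta)$.

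If $l\le j$, comparing $l$ with $j$ shows that $U=O(\lambda\Delta)$. If $l>j$, we compare $l$ with $m=\min(l-1,j+W)$. Put $y=e^{-\gamma(m-j)}-x_{jl}$. This takes one of finitely many positive values, all at most $\max(\gamma,e^{-\gamma W})$, and

$$g_m-g_l\le g_jy,\qquad A_{jm}\le e^{-2Ky}A_{jl}.$$

The optimality of $l$ gives

$$U(1-e^{-2Ky})\le y\Delta+O(\lambda\Delta).$$

As $y/(1-e^{-2Ky})\le1/(2K)+y$, we conclude that

$$\limsup_{\lambda\to0}\lambda\beta_Q(\lambda)\le\frac1{2K}+\max(\gamma,e^{-\gamma W}).$$

Taking $K$ close to $4\ln(2\Lambda_*)$, then $\gamma$ small, then $W$ large, completes the proof. ■

This model is artificial, but a one-parameter polynomial model comes within about two percent of the same constant.

In the next two examples $X$ and $Y$ are binary, $Q$ is uniform, and the model makes $Y$ independent of $X$. For any labelling,

$$H_r(\theta)=I(X;Y)+kl\big(P(Y=1)\,\|\,P(Y=1|\theta)\big).$$

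The mutual information does not move the minimisers, and can only lower the ratio defining $\beta_Q$. We may therefore take it to be zero.

**Theorem 11** *For an integer $k\ge2$ and $|\theta|\le\frac14$, let*

$$P(X=1|\theta)=\tfrac12+\theta^k,\qquad P(Y=1|\theta)=\tfrac12+\theta.$$

*Then $\beta_Q$ is unbounded and*

$$\limsup_{\lambda\to0}\lambda\beta_Q(\lambda)\le\frac12\left(1-\frac1{2k}\right)^{2k-1}.$$

**Proof** Here $G(\theta)=-\frac12\ln(1-4\theta^{2k})$ and $\delta(\theta)\asymp\theta^2$, so $\kappa_Q=\infty$.

Let $P(Y=1)=\frac12+a$. The case $a=0$ is trivial, so by symmetry take $a>0$. Values of $a$ bounded away from zero give a bounded ratio. For small $a$, any minimiser $\theta$ lies in $(0,a)$ and satisfies

$$G'(\theta)=\lambda(a-\theta)/(\tfrac14-\theta^2).$$

At $\lambda=1$ this gives $\theta^\star=a(1-o(1))$, so $D_r(\theta^\star)\ge(2-o(1))a^{2k}$. For general $\lambda$ it gives, uniformly as $a\to0$,

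$$\lambda H_r(\theta)=(2+o(1))\lambda(a-\theta)^2=(2k+o(1))\,\theta^{2k-1}(a-\theta).$$

The result follows from $G(\theta)\le D_r(\theta^\star)$ by maximising $ks^{2k-1}(1-s)$ over $s\in[0,1]$. ■

The bound tends to $1/(2e)$ as $k\to\infty$. The best constant for the class in Theorem 6 therefore lies between $1/(8\ln2)\approx0.180$ and $1/(2e)\approx0.184$.

### 5.2 The Need For The Conditions

Intermediate rates do appear once class probabilities are allowed to vanish rapidly.

**Theorem 12** *For $s>0$ and $0\le\theta\le\min(\frac14,4^{-1/s})$, let*

$$P(X=1|\theta)=\tfrac12+\theta,\qquad P(Y=1|\theta)=\phi(\theta)=\exp(-\theta^{-s}),$$

*with $\phi(0)=0$. Then $\beta_Q(\lambda)\asymp\lambda^{-s/(2+s)}$.*

**Proof** We have $G\asymp\theta^2$. With $p=P(Y=1)$ and $\theta>0$,

$$p\ln(p/\phi)-p\le kl(p\|\phi)\le p\theta^{-s}+2\phi. \tag{18}$$

If $p\le\sqrt\phi$ then $p\theta^{-s}\le C\theta^2$. Otherwise the left inequality gives $p\theta^{-s}\le4\,kl(p\|\phi)$. In both cases $p\theta^{-s}\le CD_r(\theta)$.

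If $\theta^\star=0$ there is no bias. Otherwise evaluate $G+\lambda H_r$ at $t\theta^\star$, where $t=\lambda^{1/(2+s)}$. This yields

$$\lambda D_r(\theta_S^\star)\le C(t^2+\lambda t^{-s})D_r(\theta^\star),$$

which is the upper bound.

For the lower bound fix $\lambda$ and let $p\to0$. Evaluating at $\theta=(\mu p)^{1/(2+s)}$ shows that

$$\min(G+\mu H_r)\le C(\mu p)^{2/(2+s)},\qquad \mu\in\{\lambda,1\}.$$

Hence $D_r(\theta^\star)\le Cp^{2/(2+s)}$ and $\theta_S^\star\le C(\lambda p)^{1/(2+s)}$. Equation (18) now gives

$$H_r(\theta_S^\star)\ge c\,\lambda^{-s/(2+s)}p^{2/(2+s)}-p\ln(e/p),$$

and the last term is negligible as $p\to0$. ■

### 5.3 Three Gaussian Classes

Finally, we remove the parameter restrictions of Theorem 7 and allow $Q$ to vary. Equation (2) then admits no improvement at all.

**Theorem 13** *For three univariate Gaussian classes with unrestricted priors, means and variances, $\beta(\lambda)=1/\lambda$ for every $0<\lambda<1$.*

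**Proof** Fix $L>0$ with $\lambda(1+L)<1$, and let $R\to\infty$. The true priors are $(\frac12,\frac14,\frac14)$. Class 1 has distribution

$$P_1=\tfrac12N(0,1)+\tfrac12N(0,e^{-2R}),$$

and classes 2 and 3 both have distribution $N(0,e^{-2R(1+L)})$.

Use the true priors, fit class 1 by $N(0,1)$, and fit the other classes exactly. Convexity of the divergence gives $D_r(\theta^\star)\le R/4$.

Now widen the second Gaussian to $N(0,e^{-2R})$. The true marginal is at most twice the fitted one, so $G\le\ln2$, while $D_r\le(1+L)R/4$. Therefore

$$(G+\lambda H_r)(\theta_S^\star)\le\lambda(1+L)R/4+\ln2. \tag{19}$$

A minimiser exists, because $D_r$ has compact sublevel sets. Let its means and standard deviations be $m_j$ and $\sigma_j$.

Equation (19) gives $D_r(\theta_S^\star)=O(R)$. The divergence from $P_1$ to any Gaussian is at least that from the Gaussian with the same first two moments, whose variance is at least $\frac12$. It follows that $\sigma_1\ge c/\sqrt R$.

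The first fitted Gaussian thus gives probability $O(R^{3/4}e^{-R})$ to the interval

$$J=[-R^{1/4}e^{-R},\,R^{1/4}e^{-R}],$$

whereas $P_1(J)\ge\frac12-o(1)$. We use the data processing bound

$$KL(P\|P')\ge P(E)\ln(1/P'(E))-\ln2. \tag{20}$$

With $E=J$, it shows that class 1 contributes at least $(\frac14-o(1))R$ to $D_r(\theta_S^\star)$.

Suppose that $\sigma_2$ and $\sigma_3$ are both at most $e^{-R}/R$. Remove from $J$ the intervals of half-width $R^{-1/4}e^{-R}$ around $m_2$ and $m_3$. The remaining set has true marginal probability at least $\frac14-o(1)$, and fitted marginal probability at most

$$CR^{3/4}e^{-R}+2e^{-R^{3/2}/2}.$$

Equation (20) gives $G(\theta_S^\star)\ge(\frac14-o(1))R$, which contradicts Equation (19).

So $\sigma_j>e^{-R}/R$ for some $j\in\{2,3\}$. That class contributes at least $\frac14(LR-\ln R-\frac12)$ to $D_r(\theta_S^\star)$. Consequently

$$D_r(\theta_S^\star)\ge(1+L-o(1))\,D_r(\theta^\star).$$

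Letting $1+L$ increase to $1/\lambda$ matches Equation (2). ■

## 6. Conclusions

For compact models with continuous conditional divergences and a relaxed triangle inequality, the worst-case bias factor of semi-supervised maximum likelihood is either bounded or of order $1/\lambda$ along a sequence. We have identified the optimal constant separating these cases, and a criterion, requiring no labels, which decides between them.

Within this class, knowledge of the model can improve the order of the bound of Fox-Roberts and Rosten (2014) only by removing its growth altogether. Where that is impossible, a guarantee which is uniform over labellings and labelled fractions requires a change of objective, such as their reweighting.

We have not determined where the best constant for log-linear posteriors lies between $1/(8\ln2)$ and $1/(2e)$. Nor have we extended the conclusion of Corollary 9, which covers all small $\lambda$, to the Gaussian model with a fixed feature distribution.
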